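# The Minimum State for Exact Unlearning After Data Curation

Claude

*Autonomous unpublished manuscript*

## Abstract

A deduplicated training set can gain records when a raw record is deleted. An unlearning service must therefore remember data that it never trained on. How many bits does it need? Jayraj, Sahoo, and Mittla gave a sufficient summary and found the minimum on one constructed family. We study arbitrary blocker graphs, budgets, and deletion histories.

For additive statistics, the minimum number of stored statistics is exactly the rank of an explicit graph. For ridge regression with $d$ features, $q\le\sqrt d$ responses, and $w$-bit entries, the minimum is $(1+o(1))\rho w$ bits as the precision grows. Here $\rho$ is the cost of the best division of the records into stored rows and merged moments. The lower bound applies around any corpus whose similarity scores avoid the threshold. It holds for moment recovery on every graph, and for model recovery whenever the training set keeps at least $d$ private rows.

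A second bound is exact at finite precision and contains the earlier sharp transition as a special case. In each case an optimal state can be repaired so that it equals a fresh construction on the survivors.

## 1 Introduction

Deduplication decides which records a learner sees. In the rule considered here, a record is dropped when an earlier raw record resembles it (Abbas et al., 2023). Withdrawing the earlier record can bring the later one into training. Exact unlearning must then return the model obtained by repeating both selection and fitting on the surviving data.

Jayraj, Sahoo, and Mittla (2026), hereafter JSM, study this target under a cumulative budget of $K$ deletions. Their first theorem gives a summary of additive statistics that can be repaired exactly. Their second determines the necessary private information for ridge regression on a specially designed family. That family has $m$ candidates with $D$ private signs each, and its minimum state jumps from zero to $mD$ bits when the budget grows by one.

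**The practical question: rows, moments, or something smaller?** No allowed request in that family selects two private records, so there is nothing to aggregate. A general corpus selects many records together. A service can keep their rows, or merge them into moment matrices. It might also use a nonlinear code, or exploit the fact that only the fitted model is requested. JSM's bound does not compare these options.

**Two connected results.** First, we find the exact minimum for additive statistics (Theorem 1). Each eligible private record is an edge of a *key graph*, and the minimum is the rank of that graph. We treat both requests that only name records and requests that also supply the deleted rows.

Second, we find the minimum for ridge regression, including its leading constant (Theorem 7). Let $E$ be the eligible private records and $r$ the rank function of the key graph. The number of $w$-bit words needed is asymptotically

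$$
\rho=\min_{Y\subseteq E}\Big\{(d+q)\,|E\setminus Y|+d(d+1+2q)\,r(Y)\Big\}.
$$

The upper bound merges the records in $Y$ and keeps the other rows. The lower bound says that no other encoding improves the leading term, even with a vanishing probability of error. Its proof shows that quadratic moments have almost the largest entropy their size allows, and that a single exact ridge head almost determines its moments.

This result is asymptotic in the precision. Theorem 3 complements it with a bound for every graph at any finite precision. It includes Theorem 2 and Corollary 3 of JSM.

**Position of the contribution.** The selection model, the eligibility test, and the signed coefficient map are due to JSM. Our main external tools are a matroid theorem of Edmonds (1970) and the quadratic decoupling theorem of Guo, Oh, Zhang, and Zorin-Kranich (2023). Section 6 credits related arguments. Appendix C lists the cases that remain open.

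## 2 From a deletion request to a key graph

Logarithms have base two, and $\mathsf H$ denotes Shannon entropy.

### 2.1 Selection under a budget

Number the records $1,\dots,n$ in priority order. Each record $v$ has a blocker set $B(v)\subseteq\{1,\dots,v-1\}$, consisting of its earlier neighbors in a fixed public graph. A deletion set $F$ is *allowed* if $|F|\le K$. It selects

$$
S_F=\{v\notin F: B(v)\subseteq F\}.
$$

A set $P$ of records has private data, and the others are public. The case where all records are private is included. The private records that some allowed request selects are

$$
E=\{v\in P:|B(v)|\le K\}.
$$

We call them *eligible*. The *class* of a set $J$ is $E_J=\{v\in E:B(v)=J\}$.

Order the nonempty classes by the integer $\sum_{u\in J}2^u$. A proper subset of $J$ precedes $J$. So does $B(u)$ for every $u\in J$. This gives a fact that we use three times.

> **Exposure order.** The request $F=J$ selects all of $E_J$. Every other eligible record that it selects or deletes lies in an earlier class.

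### 2.2 What a request carries and what is charged

An *identifier request* names the deleted records. A *row request* also supplies their data. The service cannot reread surviving private data.

A state of $\mathsf B$ bits takes at most $2^{\mathsf B}$ values, given the public information and independent public coins. As in JSM, the graph and the list of deleted identifiers are not charged to this count. A service has *error* $\eta$ if its answer is exactly right with probability at least $1-\eta$ on each input and allowed request. An *exact* service has $\eta=0$. Our input families are finite, so the coins of an exact service can be fixed.

The lower bounds need only a single batch request. The upper bounds support sequences of requests.

Deleting $F$ leaves a *residual instance* on the survivors, with blocker sets $B(v)\setminus F$ and budget $K-|F|$. Once the deleted rows are fixed, the state after $F$ is a valid initial state for that instance. Every lower bound below therefore also applies after earlier deletions. We call a service *canonical* if its state after $F$ equals its fresh state on the residual instance.

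### 2.3 One edge for each eligible record

The key graph is a directed multigraph with edge set $E$. Its vertices are sets of identifiers, called keys, and one extra vertex $\bot$. Edge $v$ starts at $B(v)$.

- For identifier requests, it ends at $B(v)\cup\{v\}$ if $|B(v)|<K$, and at $\bot$ if $|B(v)|=K$.
- For row requests, it always ends at $\bot$.

For $Y\subseteq E$, let $r(Y)$ be the largest size of a forest in $Y$, ignoring directions. Write $r=r(E)$. For row requests, $r(Y)$ is the number of classes that meet $Y$.

**Worked example: equal eligibility, different ranks.** Let all records be private, and let record 1 block $k$ mutually dissimilar records. Every record is eligible once $K\ge1$. For identifier requests with $K=1$, the key graph has an edge from $\varnothing$ to $\{1\}$ and $k$ parallel edges from $\{1\}$ to $\bot$. Its rank is 2. At $K=2$ it is a tree of rank $k+1$. For row requests the rank is 2 at both budgets.

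## 3 Building a minimum summary

### 3.1 Additive statistics

Give each record a statistic $t(v)$ in an abelian group. The target is $T_F=\sum_{v\in S_F\cap P}t(v)$, since the public contribution can be added afterward. For each key define

$$
\sigma_J=\sum_{v\text{ starts at }J}t(v)-\sum_{v\text{ ends at }J}t(v). \tag{1}
$$

Nothing is stored at $\bot$, and absent keys have value zero. Checking the contribution of each record gives, for allowed $F$,

$$
\begin{aligned}
T_F&=\sum_{J\subseteq F}\sigma_J &&\text{(identifier requests)},\\
T_F&=\sum_{J\subseteq F}\sigma_J-\sum_{v\in F\cap P:\,B(v)\subseteq F}t(v) &&\text{(row requests)}.
\end{aligned} \tag{2}
$$

For identifier requests, $\sigma$ is JSM's truncated coefficient map.

**Theorem 1 (Minimum additive state).** *Let the private statistics range independently over a finite abelian group $\mathbb A$. For every graph, budget, and request type, the minimum number of states of an exact service is $|\mathbb A|^r$. A canonical service attains the corresponding minimum after every deletion. Its summary and update are valid over any abelian group.*

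*Proof.* The entries of $\sigma$ sum to zero on each component that avoids $\bot$. Conversely, every vector with this property arises from (1): choose a spanning forest, put zero on the other edges, and solve from the leaves. Omitting the first key of each such component leaves $r$ free entries. They answer all requests by (2).

To delete $u$ by an identifier request, replace every key $J$ by $J\setminus\{u\}$. Add entries whose keys coincide, and discard keys of size above $K-1$. Theorem 1 of JSM states that the result is the fresh map of the residual instance.

For a row request, first subtract $t(u)$ from $\sigma_{B(u)}$ if $u\in E$. Then perform the same key replacement. The new entry at $L$ is the sum over surviving $v\in E$ with $B(v)\setminus\{u\}=L$. No record is missed, because $|B(v)\setminus\{u\}|\le K-1$ implies $|B(v)|\le K$. Both updates are thus canonical.

For identifier requests, Möbius inversion of (2) recovers $\sigma$ from the answers. The state must distinguish all its $|\mathbb A|^r$ values.

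For row requests, choose one record in each class and set all other private statistics to zero. Given two different assignments, let $J$ be the first class on which they differ. By the exposure order, request $J$ supplies the same data in both cases and has different answers. Their states must differ. $\square$

### 3.2 Ridge regression: dividing records between rows and moments

A record now has a row $x_v=(z_v,y_v)$ with $d$ features and $q\ge1$ responses. Fix a rational $\lambda>0$. On $N\ge1$ selected records, the head $W$ solves

$$
(G+\lambda NI)W=H,\qquad G=\sum z_vz_v^\top,\quad H=\sum z_vy_v^\top. \tag{3}
$$

An empty selection has head zero. A *moment service* returns $(G,H)$. A *model service* returns only the exact rational head. The count $N$ is public.

Let $t(v)=Q(x_v)$, where $Q$ lists the monomials $z_iz_j$ with $i\le j$ and all monomials $z_iy_j$. There are $R=d(d+1)/2+dq$ of them. Put

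$$
a=d+q,\qquad c=2R=d(d+1+2q),\qquad s=c/a.
$$

A row has $a$ entries. A moment has $R$ entries of twice the length, so it occupies $c$ words. We have $1\le s\le2d$, and $s\ge a$ exactly when $q^2\le d$.

At precision $w$, each entry is $2^{-w}$ times an integer of absolute value below $2^w$. We identify rows with these integer vectors, which replaces $\lambda N$ by $\lambda N4^w$ in (3). In a *box family with $p$ free bits*, each coordinate of each private row ranges independently over a public interval of $X=2^p$ consecutive integers. The graph is the same throughout the family.

Such families need no special construction. Take any corpus with nonzero features, entries in $(-1,1)$, and no cosine score equal to the threshold. By continuity, all sufficiently small perturbations have the same graph. Any neighborhood of this corpus therefore contains box families with $p=w-O(1)$.

Define

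$$
\rho=\min_{Y\subseteq E}\{a|E\setminus Y|+c\,r(Y)\}, \tag{4}
$$

and let $\rho(F)$ be the same quantity for the residual instance.

**Proposition 2 (Mixed encoding).** *Every box family has an exact canonical moment service, and hence such a model service, that uses at most $\rho(F)(w+\log 2n)$ bits after deleting $F$.*

*Proof.* Choose a minimizing set $Y$. Store the rows of $E\setminus Y$ with $w+1$ bits per entry. Store the summary of $Y$ as $r(Y)$ moments, using Theorem 1. Each moment entry has absolute value below $n4^w$ and needs at most $2(w+\log 2n)$ bits. This encoding has at most $\rho(w+\log 2n)$ bits and determines $\sigma$.

For the canonical state, store the position of $\sigma$ in the lexicographic list of its possible values. This is no longer than the encoding just described. On a request, decode $\sigma$, apply the update of Theorem 1, and encode the result for the residual instance. $\square$

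## 4 Why no smaller state recovers the model

### 4.1 Exposing one new row at a time

We begin with arbitrary rational rows. Fix all selected rows except one row $(z,y)$ with $z\ne0$. Write (3) as $(A'+zz^\top)W=H'+zy^\top$, where $A'$ is positive definite. Then

$$
A'W-H'=z\,(y-W^\top z)^\top. \tag{5}
$$

Call the row *fitted* if $y=W^\top z$. With $W^\circ=A'^{-1}H'$, this is equivalent to $y=W^{\circ\top}z$, since either equation forces $W=W^\circ$. So for each $z$, at most one response is fitted.

If the row is not fitted, the right side of (5) is nonzero. The head then determines the line spanned by $z$. The head and $z$ together determine $y$.

**Theorem 3 (Exact bound at finite precision).** *Let each private row range independently over a finite set $\mathcal Z_v\times\mathcal Y_v$, with a fixed graph. Assume that the vectors in each $\mathcal Z_v$ are nonzero and pairwise nonproportional. Let $I\subseteq E$ contain at most one record from each class. For either request type, an exact model service needs at least*

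$$
\prod_{v\in I}|\mathcal Z_v|\,(|\mathcal Y_v|-1)
$$

*states. If no $v\in I$ is ever fitted at request $B(v)$, it needs at least $\prod_{v\in I}|\mathcal Z_v||\mathcal Y_v|$ states. If also $I=E$, this number is the minimum, and a canonical service attains it.*

*Proof.* Fix the rows outside $I$. Choose the rows of $I$ in the exposure order, requiring each $v$ not to be fitted at request $B(v)$. When we reach $v$, all other rows selected by this request have been chosen. There are thus at least $|\mathcal Z_v|(|\mathcal Y_v|-1)$ choices, or $|\mathcal Z_v||\mathcal Y_v|$ under the extra assumption.

Suppose two resulting inputs first differ at $v$. Request $B(v)$ supplies the same rows and gives the same $A',H'$ on both. If the heads agreed, (5) would make the two feature vectors of $v$ proportional, and hence equal. The responses would then agree too. The heads must therefore differ, and so must the states.

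For attainment, store the index of each eligible row and discard it when the record is deleted or loses eligibility. A deletion lowers the budget by one and any blocker count by at most one, so eligibility is never regained. $\square$

In JSM's family, the $m$ candidates have distinct blocker sets of size $b+1$. Each has $2^D$ possible feature vectors, which share a nonzero public coordinate. A selected candidate has label 1 and prediction $\|z\|^2/(\|z\|^2+2\lambda)$, so it is never fitted. Theorem 3 gives zero bits at $K=b$ and $mD$ bits at $K=b+1$. On residual instances it gives their Corollary 3.

The theorem also applies to an arbitrary FP32 corpus. In each private row, keep one nonzero feature coordinate public. Let the last $p$ mantissa bits of the other features vary, together with a binary label. Provided the graph stays fixed, the service needs at least $(d-1)p$ bits for every class.

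### 4.2 Exposing many rows at once

Theorem 3 counts one row per class. To count all rows, we must measure what is lost when their moments are added and when (3) is solved.

For the rest of this section, assume $q^2\le d$ and consider a box family with

$$
w/2\le p\le w,\qquad \log 2n\le w. \tag{6}
$$

Draw its private rows independently and uniformly. Implied constants depend only on $d,q,\lambda$ and, where it appears, $\varepsilon$.

Write $e(\theta)=\exp(2\pi i\theta)$ and $\mathbb T=\mathbb R/\mathbb Z$. The characteristic function of a private record's statistic is $\varphi_v(\alpha)=\mathbb E\,e(\alpha\cdot Q(x_v))$, for $\alpha\in\mathbb T^R$.

**Lemma 4 (One-record estimate).** *For every $\varepsilon>0$ there is a constant $C$, independent of the position of the box, such that*

$$
\int_{\mathbb T^R}|\varphi_v(\alpha)|^{2s}\,d\alpha\le CX^{-c+\varepsilon}.
$$

Appendix A proves this estimate. Its exponent is tied to the encoding: $s$ rows occupy the same space as one moment. That single exponent suffices for every key graph.

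**Lemma 5 (Entropy of the summary).** *For every $\varepsilon>0$ and all sufficiently large $w$, independently of the graph,*

$$
\mathsf H(\sigma)\ge\rho\,(p-\varepsilon w).
$$

*Proof.* We use the following theorem of Edmonds (1970). Consider the convex hull of the indicator vectors of the independent sets of a matroid with rank function $r$. Among its points $\theta$ with all coordinates at most $1/s$, the maximum of $\sum_v\theta_v$ is

$$
\min_Y\{r(Y)+|E\setminus Y|/s\}.
$$

For the forests of the key graph, this minimum is $\rho/c$. So there is a probability distribution $(\mu_I)$ on forests whose marginals $\theta_v=\sum_{I\ni v}\mu_I$ satisfy $\theta_v\le1/s$ and $\sum_v\theta_v=\rho/c$.

Attach a variable $\alpha_J\in\mathbb T^R$ to each key and set $\alpha_\bot=0$. For an edge $v$ from $J$ to $J'$, put $g_v=|\varphi_v(\alpha_J-\alpha_{J'})|^2$. If $\sigma'$ is an independent copy of $\sigma$, Parseval's identity gives

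$$
\Pr(\sigma=\sigma')=\int\prod_{v\in E}g_v .
$$

Since $0\le g_v\le1$ and $s\theta_v\le1$, Hölder's inequality gives

$$
\int\prod_vg_v\le\int\prod_I\Big(\prod_{v\in I}g_v^s\Big)^{\mu_I}
\le\prod_I\Big(\int\prod_{v\in I}g_v^s\Big)^{\mu_I}.
$$

A nonempty forest has a leaf other than $\bot$. Integrating out such leaves in turn factors each integral on the right into one-record integrals. Lemma 4 now yields

$$
\Pr(\sigma=\sigma')\le(CX^{-c+\varepsilon})^{\rho/c}.
$$

Shannon entropy is at least the negative logarithm of the collision probability. Hence $\mathsf H(\sigma)\ge\rho\,(p-(\varepsilon p+\log C)/c)$, which gives the claim because $c\ge4$. $\square$

A head has fewer coordinates than its moments. Those coordinates are fractions with long numerators and denominators, however, and they retain almost all of the information.

**Lemma 6 (A head nearly determines its moments).** *Suppose that $S_F$ contains at most one private record, or at least $d$. If $W_F$ is its head, then*

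$$
\mathsf H(T_F\mid W_F)=O(\log^2w).
$$

The proof is in Appendix B. The head determines a lattice, and the rows of the normal equations generate a sublattice whose index is typically small.

### 4.3 The minimum information on an arbitrary graph

For model recovery we use the condition

$$
|S_F\cap P|\le1\quad\text{or}\quad|S_F\cap P|\ge d\qquad\text{for every allowed }F. \tag{7}
$$

A selected record stays selected until it is deleted. Thus (7) holds whenever the initial training set has at least $K+d$ private records. It also holds on JSM's family at their two budgets, and on every graph when $d\le2$.

**Theorem 7 (Sharp private information for ridge regression).** *Fix $d,q$ with $1\le q^2\le d$, a rational $\lambda>0$, and $\varepsilon>0$. There is $w_0=w_0(d,q,\lambda,\varepsilon)$ with the following property. Take any graph, private set, budget, and request type, and any box family satisfying (6) with $w\ge w_0$. The minimum size $\mathsf B$ of a moment service with error $\eta$ satisfies*

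$$
\rho\,(p-\varepsilon w-4d\eta w)\;\le\;\mathsf B\;\le\;\rho\,(w+\log 2n).
$$

*Under (7), the same bounds hold for model services. The upper bound is achieved by an exact canonical service.*

*Proof.* Proposition 2 gives the upper bound. For the lower bound, let $M$ be the state and let $\Omega$ contain all the coins. Write $\mathcal R_F$ for the rows supplied with request $F$, which is empty for identifier requests.

For fixed $F$, the total $T_F$ has at most $2^{c(w+\log2n)}\le2^{2cw}$ values. The head is a function of $T_F$, so it has no more. Apply Fano's inequality to the service's answer, followed by Lemma 6 in the case of a model service. This gives

$$
\mathsf H(T_F\mid M,\Omega,\mathcal R_F)\le\delta,\qquad\delta=2c\eta w+O(\log^2w). \tag{8}
$$

We claim that $\mathsf B\ge\mathsf H(\sigma)-r\delta$.

*Identifier requests.* By (2) and Möbius inversion, the totals $T_F$ and the entries $\sigma_J$ span the same space of rational linear forms in the statistics. Its dimension is $r$, the rank of the incidence matrix in (1). Hence there are $r$ fixed requests whose totals determine $\sigma$. Equation (8) gives $\mathsf H(\sigma\mid M,\Omega)\le r\delta$, and

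$$
\mathsf B\ge I(M;\sigma\mid\Omega)\ge\mathsf H(\sigma)-r\delta.
$$

*Row requests.* List the classes as $J_1,\dots,J_r$ in the exposure order. Let $\mathcal X_i$ be the rows of class $i$, and let $\mathcal X_0$ be the ineligible private rows. Both $\mathcal R_{J_i}$ and $T_{J_i}-\sigma_{J_i}$ are functions of $\mathcal X_{<i}=(\mathcal X_0,\dots,\mathcal X_{i-1})$. The entry $\sigma_{J_i}$ is a function of $\mathcal X_i$, and the classes are independent. The chain rule and (8) give

$$
\mathsf B\ge\sum_{i=1}^rI(M;\mathcal X_i\mid\Omega,\mathcal X_{<i})
\ge\sum_{i=1}^r\big(\mathsf H(\sigma_{J_i})-\delta\big)=\mathsf H(\sigma)-r\delta.
$$

This proves the claim. Finally, $r\le|E\setminus Y|+r(Y)$ and $c\ge a$ imply $r\le\rho/a$. Since $c/a\le2d$, we have $r\delta\le\rho(4d\eta w+\varepsilon w/2)$ for large $w$. Apply Lemma 5 with $\varepsilon/2$. $\square$

**Corollary 8 (Minimum after earlier deletions).** *Keep $d,q,\lambda$ fixed as above, and assume (7) for model services. Let $w\to\infty$ with $w-p+\log n=o(w)$ and $\eta=o(1)$. After any fixed allowed $F$, the minimum state is $(1+o(1))\rho(F)w$ bits. The error term is uniform over graphs, budgets, and $F$. One canonical service attains all these bounds.*

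*Proof.* Residual instances inherit (6) and (7). Apply Theorem 7 to each of them, and use the service of Proposition 2. $\square$

## 5 What the formula means for a training service

### 5.1 Choose the representation within the corpus

For row requests, (4) separates over classes:

$$
\rho=\sum_J\min\{(d+q)|E_J|,\;d(d+1+2q)\}.
$$

A class is worth merging exactly when it has more than $s$ records. This threshold is twice what a count of coordinates would suggest.

Using one representation throughout can be far from optimal. Take $K=1$ and public blockers, one for each class. Let there be $k=\lceil s\rceil$ singleton classes and one class of $\lceil ks\rceil$ records. For both request types, $\rho=ak+c\le2ak$. Keeping all eligible rows costs at least $ck$ words, and so does keeping all moments. Each is worse by a factor of at least $s/2\ge(d+q)/2$.

The budget can also raise the minimum without making any new record eligible. In the example of Section 2.3, with identifier requests, $\rho$ grows from $a+\min\{ak,c\}$ at $K=1$ to $a(k+1)$ at $K=2$. Supplying the deleted rows removes this increase.

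### 5.2 Account for metadata and time

When all records are private, the explicit encoding in Proposition 2 uses no public part of any row. Beyond fixed parameters, it needs only the eligible identifiers, their blocker lists, and the set $Y$. These take $O((K+1)|E|\log 2n)$ bits. For a fixed graph and growing precision, $\rho w$ is therefore also the leading term of the total retained storage.

The objective in (4) is submodular, so $Y$ can be found in polynomial time (Grötschel, Lovász, and Schrijver, 1981). Keeping this division during later requests gives polynomial-time updates within the initial size bound. The rank of the merged part cannot grow: it undergoes a linear map under identifier requests, and its classes only merge or vanish under row requests. The canonical service reaches the new optimum after every request by enumeration. We do not claim that it is efficient.

## 6 Related work

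**Repair after curation.** Cao and Yang (2015) unlearn by subtracting from stored sums. Their method is the row-request summary of an edgeless graph. JSM extend additive repair to raw-neighbor suppression through signed provenance polynomials (Green, Karvounarakis, and Tannen, 2007). Their evaluation design lists an eligible-row baseline and a rank-coordinate summary, without an optimality theorem for general graphs. Our encoding combines these two kinds of storage, and the main contribution is the matching lower bound.

**Memory for unlearning.** Ghazi et al. (2023) and Cherapanamjeri et al. (2025) bound unlearning memory in terms of the hypothesis class. Radić, Singhal, and Sanyal (2026) bound memorization by applying the chain rule and Fano's inequality to an ordered list of requests. The proof of Theorem 7 uses that standard pattern, with Lemmas 5 and 6 supplying the required entropies. The exposure order is an instance of the acyclic side-information argument from index coding (Bar-Yossef et al., 2011).

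**Information in regression outputs.** Vempala, Wang, and Woodruff (2020) prove communication lower bounds of order $d^2w$, up to logarithmic factors, for linear systems and regression. Our bound concerns a family of overlapping regressions and identifies the leading constant. Quan and Montana (2026) recover ridge statistics from the responses to chosen perturbations. Lemma 6 uses one exact head and the integrality of the data.

**Analytic and arithmetic tools.** Barron (2020), Baker (2021), and Miao, Yuan, and Zhao (2022) prove maximal estimates for quadratic Weyl sums with one quadratic coefficient. Appendix A treats a system of forms and takes the supremum over the linear coefficients. It combines Guo et al. (2023) with Weyl differencing and a classical pigeonhole argument (Davenport, 2005). The Hölder step in Lemma 5 is in the style of Finner (1992). Random low-rank perturbations of Smith forms, used in Appendix B, also appear in Eberly, Giesbrecht, and Villard (2000).

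## 7 Conclusion

Eligibility identifies the records that can still affect training. The key graph measures how far their data can be merged. Its rank is the exact cost of additive repair. For ridge regression, under the conditions of Theorem 7, the best division between rows and moments is asymptotically optimal among all encodings.

## Appendix A: Proof of the one-record estimate

Define

$$
f(\alpha,\beta)=\sum_{\xi\in\{0,\dots,X-1\}^a}e(\alpha\cdot Q(\xi)+\beta\cdot\xi).
$$

Translating a box changes only the linear and constant terms of a quadratic phase. Hence

$$
|\varphi_v(\alpha)|\le X^{-a}\sup_\beta|f(\alpha,\beta)|. \tag{9}
$$

### A.1 The cited mean value theorem

Guo et al. (2023) call a tuple of $R$ quadratic forms in $a$ variables *non-degenerate* if it has the following property. Take $n'$ linear combinations of the forms with independent coefficient vectors, and restrict them to a subspace of codimension $m<a/2$. In every linear coordinate system on that subspace, the restrictions together depend on at least $n'a/R-2m$ variables.

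Their Corollaries 1.4 and 2.1 state that, for a non-degenerate tuple with integer coefficients and any real $u\ge2$,

$$
\|f\|_{L^u(\mathbb T^{R+a})}\le C_{u,\varepsilon}\,X^{\max\{a/2,\;a-(a+2R)/u\}+\varepsilon}.
$$

The two exponents agree at $u=2s+2$. Once non-degeneracy is checked, we therefore have

$$
\iint|f|^{2s+2}\,d\alpha\,d\beta=O\big(X^{a(s+1)+\varepsilon}\big). \tag{10}
$$

### A.2 The ridge monomials are non-degenerate

Let $U\subseteq V\subseteq\mathbb R^a$ be subspaces. Among the linear combinations of $Q$, consider those whose symmetric bilinear form vanishes on $U\times V$. Let $\kappa$ be the codimension of this space. We show that

$$
\kappa\ge\tfrac s2(\dim U+\dim V-a). \tag{11}
$$

Regard vectors $u\in U$ and $v\in V$ as linear polynomials in $\xi$. The coefficient of $\xi_i\xi_j$ in $uv$ is a fixed nonzero multiple of the bilinear form of $\xi_i\xi_j$ evaluated at $(u,v)$. So $\kappa$ is the dimension of the span of the products $uv$, after monomials outside $Q$ are deleted.

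Let $I\subseteq I'$ be the sets of first nonzero positions of nonzero vectors in $U$ and $V$. They have sizes $\dim U$ and $\dim V$. For $i\in I$ and $j\in I'$, some product has lexicographically leading monomial $\xi_i\xi_j$. If this monomial belongs to $Q$, it remains leading after the deletion. Polynomials with different leading monomials are independent. Thus $\kappa$ is at least the number of monomials of $Q$ of this form.

Every other monomial of $Q$ has one of two types.

1. It contains a variable outside $I'$. Each variable occurs in at most $a\le s$ monomials, so there are at most $s(a-|I'|)$ of these. This step uses $q^2\le d$.
2. Both of its variables lie in $I'\setminus I$. A set of $i$ features and $j$ responses supports $i(i+1)/2+ij$ monomials, which is at most $s(i+j)/2$. Indeed, the difference of the two expressions is convex in each variable separately and is nonpositive at the four corners of $[0,d]\times[0,q]$.

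Since $R=sa/2$, we obtain

$$
\kappa\ge\tfrac{sa}2-s(a-|I'|)-\tfrac s2(|I'|-|I|),
$$

which is (11).

Now suppose that $n'$ independent combinations depend on only $k$ variables on a subspace $V$ of codimension $m$. The unused coordinate directions span a subspace $U$ of dimension $a-m-k$. The bilinear forms of these combinations vanish on $U\times V$. By (11),

$$
R-n'\ge\kappa\ge(R/a)(a-2m-k).
$$

This rearranges to $k\ge n'a/R-2m$. The tuple is non-degenerate, and (10) follows.

### A.3 From the mean value to a supremum

Fix $\alpha$ and expand $|f|^2=\sum_hc_he(\beta\cdot h)$ over integer vectors with $\|h\|_\infty<X$. If $L_\alpha$ is the Hessian of $\alpha\cdot Q$, then

$$
|c_h|=\prod_{i=1}^a\Big|\sum_{k=0}^{X-|h_i|-1}e\big(k(L_\alpha h)_i\big)\Big|. \tag{12}
$$

Write $\|\theta\|_{\mathbb T}$ for the distance to the nearest integer. Let $\mathcal N$ count the integer vectors $h$ with $\|h\|_\infty\le X/2$ and $\|(L_\alpha h)_i\|_{\mathbb T}\le1/(4X)$ for all $i$.

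For such an $h$, each sum in (12) has at least $X/2$ terms lying in a quarter circle. Its modulus is at least $X/4$. Parseval's identity gives

$$
\int|f|^4\,d\beta=\sum_h|c_h|^2\ge(X/4)^{2a}\mathcal N. \tag{13}
$$

For an upper bound on $f$, divide the range of $h$ into $4^a$ cubes of side $X/2$. Divide $\mathbb T$ into $4X$ equal arcs. At most $\mathcal N$ vectors from one cube can have $L_\alpha h$ in a given product of arcs, because their differences from any one of them are counted by $\mathcal N$.

A sum in (12) with frequency $\theta$ has modulus at most $\min\{X,1/(2\|\theta\|_{\mathbb T})\}$. The suprema of this bound over the $4X$ arcs add up to $O(X\log X)$. Together with (13), this gives

$$
\sup_\beta|f|^2\le\sum_h|c_h|=O\big((X\log X)^a\mathcal N\big)
=O\Big((\log X)^aX^{-a}\int|f|^4\,d\beta\Big).
$$

The measure $X^{-a}|f|^2\,d\beta$ has total mass one, and $s\ge1$. Jensen's inequality therefore yields

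$$
\sup_\beta|f|^{2s}=O\Big((\log X)^{as}X^{-a}\int|f|^{2s+2}\,d\beta\Big).
$$

Integrate in $\alpha$, apply (10), and absorb the logarithm into $X^\varepsilon$. We obtain $\int\sup_\beta|f|^{2s}\,d\alpha=O(X^{as+\varepsilon})$. Equation (9) and $as=c$ prove Lemma 4. $\square$

## Appendix B: Recovering moments from one head

There is nothing to prove if no private row is selected. Otherwise write $\lambda=\lambda_1/\lambda_2$ with positive integers $\lambda_1,\lambda_2$, and put

$$
\mu=\lambda_1N4^w,\qquad A=\mu I+\lambda_2G,\qquad C=[A\mid\lambda_2H]=A\,[I\mid W].
$$

The eigenvalues of $A$ lie in $[\mu,(1+d/\lambda)\mu]$. This remains true when some rows are omitted from $G$ and $\mu$ is kept fixed. By (6), all the corresponding determinants lie in $[1,2^L]$ for an integer $L$ with $w\le L=O(w)$.

### B.1 A divisibility estimate

Let $\mathcal P$ be a fixed set of at most $L$ primes. Let $\ell$ be an integer affine form in independent variables, each uniform on $X$ consecutive integers. Suppose that, for every $\pi\in\mathcal P$, some linear coefficient of $\ell$ is not divisible by $\pi$.

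Conditioning on the other variables gives $\Pr(\pi^j\mid\ell)\le\pi^{-j}+1/X$. Since $\log x/(x-1)$ decreases and $X\ge2^{w/2}$,

$$
\mathbb E\sum_{\pi\in\mathcal P}\ \sum_{j\ge1:\,\pi^j\le2^L}\mathbf 1[\pi^j\mid\ell]\log\pi
\le\omega,\qquad
\omega:=\sum_{i=2}^{L+1}\frac{\log i}{i-1}+\frac{L^2}X=O(\log^2w). \tag{14}
$$

In particular, $\mathbb E\log\gcd(m,\ell)\le\omega$ when $1\le m\le2^L$ is fixed and the linear coefficients of $\ell$ have greatest common divisor one.

### B.2 At least $d$ private rows

Let $\Delta_k$ denote the greatest common divisor of the $k\times k$ minors of a matrix, with $\Delta_0=1$.

**The head confines the moments to a lattice.** The head determines

$$
\Lambda=\{u\in\mathbb Z^d:W^\top u\in\mathbb Z^q\}.
$$

The map $u\mapsto(u,W^\top u)$ identifies $\Lambda$ with the integer points in the real row space of $C$. By the Smith normal form, the rows of $C$ generate a sublattice of index $\Delta_d(C)$. Thus $A\mathbb Z^d$ has index $\Delta_d(C)$ in $\Lambda$.

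Let $\nu(W)$ count the points of $\Lambda$ with norm at most $(1+d/\lambda)\mu$. Every row of $A$ is one of them. Distinct points in one coset of $A\mathbb Z^d$ are at distance at least $\mu$. Comparing volumes gives

$$
\nu(W)\le(3+2d/\lambda)^d\,\Delta_d(C).
$$

The pair $(A,W)$ determines $T_F$. Therefore

$$
\mathsf H(T_F\mid W)\le d\,\mathbb E\log\nu(W)\le d\,\mathbb E\log\Delta_d(C)+O(1). \tag{15}
$$

**The index is typically small.** Choose $d$ selected private rows $x_1,\dots,x_d$ and condition on all other rows. Let $C_0$ be $C$ without their contributions, keeping $\mu$ fixed. Put $C_k=C_{k-1}+\lambda_2z_kx_k^\top$, so that $C_d=C$. Let $A_k$ be the left $d\times d$ block of $C_k$. We prove

$$
\mathbb E\big[\log\Delta_k(C_k)\mid C_{k-1}\big]\le\log\Delta_{k-1}(C_{k-1})+\log\lambda_2+3\omega. \tag{16}
$$

Fix $C_{k-1}$ and unimodular matrices $U,V$ that put it in Smith form:

$$
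UC_{k-1}V=[\operatorname{diag}(e_1,\dots,e_d)\mid0].
$$

Let $\gamma$ be column $d+1$ of $V$, which exists because $q\ge1$. It is primitive and satisfies $C_{k-1}\gamma=0$. Define the linear forms

$$
\ell_1=(Uz_k)_k,\qquad\ell_2=x_k^\top\gamma.
$$

The coefficients of each have greatest common divisor one. The integer $\Delta=\Delta_k(C_k)$ divides all three of

$$
\lambda_2\Delta_{k-1}(C_{k-1})\,\ell_1\ell_2,\qquad\det A_k,\qquad\ell_2\det A_{k-1}. \tag{17}
$$

The first is the minor of $UC_kV$ on rows $1,\dots,k$ and columns $1,\dots,k-1,d+1$. The second is a $d\times d$ minor of $C_k$, and $\Delta$ divides every such minor. For the third, $C_k\gamma=\lambda_2\ell_2z_k$ and the rank-one determinant formula give

$$
\ell_2\det A_{k-1}=\ell_2\det A_k-z_k^\top\operatorname{adj}(A_k)\,C_k\gamma.
$$

By Cramer's rule, every entry of $\operatorname{adj}(A_k)C_k$ is zero or a signed $d\times d$ minor of $C_k$. This proves (17).

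It follows that $\Delta/\gcd(\Delta,\ell_2)$ divides both $\lambda_2\Delta_{k-1}(C_{k-1})\ell_1$ and $\det A_{k-1}$. Hence

$$
\Delta\le\lambda_2\,\Delta_{k-1}(C_{k-1})\,\gcd(\det A_{k-1},\ell_1)\,\gcd(\det A_k,\ell_2).
$$

By (14), the first greatest common divisor has expected logarithm at most $\omega$. In the second, the primes dividing the fixed integer $\det A_{k-1}$ also contribute at most $\omega$.

Consider a prime $\pi$ that does not divide $\det A_{k-1}$, and split $\gamma=(\gamma_z,\gamma_y)$. If $\gamma_y\equiv0\pmod\pi$, then $A_{k-1}\gamma_z\equiv0$ and so $\gamma\equiv0$. This contradicts primitivity. Thus some response coefficient of $\ell_2$ is not divisible by $\pi$.

Condition on $z_k$. This fixes $\det A_k$ and leaves $y_k$ uniform. Apply (14) to the primes that divide $\det A_k$ but not $\det A_{k-1}$. They contribute at most $\omega$, which proves (16).

Summing (16) over $k=1,\dots,d$ gives $\mathbb E\log\Delta_d(C)=O(\log^2w)$. Equation (15) completes this case.

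### B.3 One private row

The preceding case covers $d=1$, so assume $d\ge2$. Write the private row as $(z,y)$, and let $z^{(1)},z^{(2)}$ be its first two features. Call it exceptional if $z^{(1)}=0$ or if it is fitted. This has probability at most $2/X$, since each nonzero $z$ has at most one fitted response.

Otherwise, by (5), the row is determined by $W$, the sign of $z^{(1)}$, and the greatest common divisor $g$ of the entries of $z$. Given $z^{(1)}\ne0$, equation (14) gives

$$
\mathbb E\log g\le\mathbb E\log\gcd(z^{(1)},z^{(2)})\le\omega.
$$

Any positive integer variable $g$ has entropy at most $2\,\mathbb E\log g+1$, because $\sum_{j\ge1}j^{-2}<2$. Allow one bit for the exceptional event and one for the sign. Then

$$
\mathsf H(z,y\mid W)\le3+2\omega+2ap/X=O(\log^2w).
$$

The row determines $T_F$, which completes the proof of Lemma 6. $\square$

## Appendix C: Limitations

Theorem 7 fixes the dimensions and lets the precision grow. We do not estimate $w_0$, so it gives no numerical guarantee at FP32. Theorems 1 and 3 have no such restriction.

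The lower bound in Theorem 7 treats responses as private high-precision data. Public or binary labels may allow a smaller state. We have not proved the sharp formula for $q^2>d$, or for model recovery when (7) fails.

As in JSM's exact theorem, the head is returned as an exact rational matrix. A rounded head can reveal much less than Lemma 6 asserts. The graph and priority order stay fixed under deletion. The bounds after earlier deletions fix $F$, and do not count information conveyed by an adaptive choice of requests.

## References

- A. Abbas, K. Tirumala, D. Simig, S. Ganguli, and A. S. Morcos. SemDeDup: Data-efficient learning at web-scale through semantic deduplication. arXiv:2303.09540, 2023.
- R. Baker. $L^p$ maximal estimates for quadratic Weyl sums. *Acta Mathematica Hungarica* 165, 2021.
- Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. Index coding with side information. *IEEE Transactions on Information Theory* 57, 2011.
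- A. Barron. An $L^4$ maximal estimate for quadratic Weyl sums. arXiv:2011.09885, 2020.
- Y. Cao and J. Yang. Towards making systems forget with machine unlearning. *IEEE Symposium on Security and Privacy*, 2015.
- Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.
- H. Davenport. *Analytic Methods for Diophantine Equations and Diophantine Inequalities*, 2nd ed. Cambridge University Press, 2005.
- W. Eberly, M. Giesbrecht, and G. Villard. On computing the determinant and Smith form of an integer matrix. *FOCS*, 2000.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1992.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang. Ticketed learning-unlearning schemes. *COLT*, 2023.
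- T. J. Green, G. Karvounarakis, and V. Tannen. Provenance semirings. *PODS*, 2007.
- M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1, 1981.
- S. Guo, C. Oh, R. Zhang, and P. Zorin-Kranich. Decoupling inequalities for quadratic forms. *Duke Mathematical Journal* 172, 2023. Statement numbers follow arXiv:2011.09451.
- P. Jayraj, D. Sahoo, and U. Mittla. Exact unlearning after data curation. arXiv:2610.33426, 2026.
- C. Miao, J. Yuan, and T. Zhao. Maximal estimates for the Weyl sums on $\mathbb T^d$. arXiv:2201.12840, 2022.
- Y. Quan and G. Montana. Client-side probing of deleted ridge statistics in federated unlearning. arXiv:2609.04475, 2026.
- L. Radić, V. Singhal, and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. *SODA*, 2020.
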